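# The limit laws of stationary triangular arrays over asymptotically measurable sets, with an application to non-stationary regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorems used by Aspirot, Bertin and Perera in non-stationary regression concern sums over asymptotically measurable sets, that is, sets whose two-point frequencies converge. We find all the limits that an extension of these theorems to real arrays with strictly stationary rows can have. No moment or dependence condition is imposed, and the normalization is arbitrary. If the sums converge jointly over every asymptotically measurable family, the limit is conditionally Gaussian, with a random drift and a random spectral density. If joint convergence is required only over partitions, jumps may appear, but each of them occupies at most two sites. Every limit so described occurs. For one ergodic sequence normalized by $\sqrt n$, convergence over partitions forces a continuous spectral density and the classical limit variance, but an example shows that it does not force normality. Finally, we give a regression model with 2-dependent stable errors in which two-point frequencies of the regimes do not suffice for the Nadaraya–Watson estimator to have a limit law at its natural rate.

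**Keywords:** Asymptotically measurable sets, triangular arrays, random spectral density, non-stationarity, kernel regression.

**AMS subject classification:** 60F05, 60G60, 62G08.

## 1 Introduction

Consider observations $\varphi(\xi_u,Z_u)$, where $\xi$ is stationary and $Z$ is an independent, possibly non-stationary, process with finitely many values. Given $Z$, a sum of such observations splits into sums of stationary variables over the level sets of $Z$. One is thus led to the sums
$$T_n(a)=\sum_{u\in D_n}a_uX^n_u, \tag{1}$$
where each $X^n$ is a stationary field, $D_n$ is a growing box and the weight $a$ takes finitely many values. The normalization is included in $X^n$.

Perera [2, 3] showed that the normalized sums over given sets converge for all fields of a weakly dependent class exactly when the sets are *asymptotically measurable*. Marrón and Tablar [4] treated triangular arrays. Aspirot, Bertin and Perera [1, Propositions 1 and 2] gave a vector version, and used it to extend Masry's theorem [5] on the Nadaraya–Watson estimator to switching regimes. The variance formula in these results goes back to Grenander [6]; see Peligrad and Utev [7] for central limit theorems with more general weights. All these limit theorems assume finite variances and have Gaussian limits. The necessity statement in [2, 3] concerns the sets, the class of fields being fixed.

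We ask the opposite question. The class of sets is kept, every hypothesis on the array except stationarity is dropped, and only the existence of limits is assumed. Which limits are possible? Theorem 1 answers this for partitions: the limits are exactly the laws of
$$\bar aW+\Big(\int G\,d\mu_a\Big)^{1/2}N+\sum_{j\ge1}\Big[\beta_j(\zeta^j_0-\bar a)+\beta_j'(\zeta^j_{\kappa_j}-\bar a)\Big]. \tag{2}$$
Here $\bar a$ and $\mu_a$ are the mean and spectral measure of the weight, $N$ is standard normal, and the $\zeta^j$ are stationary fields with the two-point frequencies of $a$. The random objects $W,G,\beta_j,\beta'_j,\kappa_j$ do not depend on $a$. Theorem 2 shows that the series disappears when overlapping families are allowed, as they are in [1]. These two theorems mark the exact extent to which the propositions of [1] can be generalized for real arrays. Theorems 3 and 4 treat a single ergodic sequence normalized by $\sqrt n$.

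The closest representation theorem that we know is Kallenberg's [8] for processes with exchangeable increments, which is related to Hájek's work on sampling from a finite population [9]. Its marginals correspond to constant $G$ and $\beta'_j=0$ in (2). We assume no exchangeability, and the random spectrum and the two-site jumps have no counterpart there. We know of no earlier description of the limits over asymptotically measurable sets.

Several devices in the proofs are borrowed. The use of two independent randomizations is Hoeffding's [10]. Large values are grouped into clusters as in Davis and Hsing [11] and in the compactification of Mukherjee and Varadhan [12]. Our random partitions come from min-wise hashing [13], and the example in Theorem 4 is a Poisson wavelet expansion of the type studied by Chi [14].

Section 2 contains the definitions and Section 3 the results. Section 4 deals with heavy tails and the Nadaraya–Watson estimator. All proofs are in Section 5.

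## 2 Preliminaries

As in [1], either $\mathbb L=\mathbb N$, $d=1$ and $D_n=\{0,\dots,n-1\}$, or $\mathbb L=\mathbb Z^d$ and $D_n=\{-n,\dots,n\}^d$. We put $\ell(n)=\operatorname{card}D_n$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and write $\Rightarrow$ for convergence in law. A field is *finitely dependent* if, for some $L$, its restrictions to any two sets at sup-distance greater than $L$ are independent.

### 2.1 Notion of regular weight

**Definition 1.** Subsets $A^1,\dots,A^m$ of $\mathbb L$ form an *asymptotically measurable family* if
$$\ell(n)^{-1}\operatorname{card}\{u:\ u\in A^p\cap D_n,\ u+k\in A^q\cap D_n\}$$
converges for all $p,q$ and $k\in\mathbb Z^d$. A linear combination $a=\sum_pt_p1_{A^p}$ over such a family is a *measurable weight*. It is a *regular weight* if the family can be chosen to be a partition of $\mathbb L$.

A measurable weight has a mean $\bar a$ and a spectral measure $\mu_a$ on $\mathbb T^d$, defined by
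$$\frac1{\ell(n)}\sum_{u\in D_n}a_u\to\bar a,\qquad \frac1{\ell(n)}\sum_{u,u+k\in D_n}a_ua_{u+k}\to\bar a^2+\int e^{i\langle k,\lambda\rangle}\mu_a(d\lambda).$$

**Definition 2.** A *pattern* is a strictly stationary real field $\zeta$ on $\mathbb Z^d$ with finitely many values. Its *pair laws* are the laws of $(\zeta_0,\zeta_k)$, $k\in\mathbb Z^d$. It *represents* a regular weight $a$ if these are the limits of the empirical laws of $(a_u,a_{u+k})$ over $D_n$.

Every regular weight is represented by a pattern: extend it to $\mathbb Z^d$, translate it by a uniform point of $D_n$, and take a limit point in law. We write $\bar\zeta=E\zeta_0$, and $\mu_\zeta$ for the spectral measure of the covariance of $\zeta$.

### 2.2 Notion of characteristics

**Definition 3.** A *random spectral density* is a jointly measurable process $G\ge0$ on $\mathbb T^d$ such that $\int G\,d\mu<\infty$ a.s. for each probability measure $\mu$, and $\int G\,d\mu_n\to\int G\,d\mu$ in probability whenever $\mu_n\to\mu$ weakly.

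The continuity extends to finite measures, by adding a fixed mass and normalizing. A non-random $G\ge0$ satisfies the definition exactly when it is continuous. A random one may have discontinuous paths, as does $1_{\{|\lambda|\le U\}}$ with $U$ uniform on $[0,1]$.

**Definition 4.** A system of *characteristics* consists of the following objects, with an arbitrary joint law:

- a real random variable $W$;
- a random spectral density $G$;
- random *jumps* $(\beta_j,\beta_j',\kappa_j)\in\mathbb R^2\times\mathbb Z^d$, $j\ge1$, with $\sum_j(\beta_j^2+\beta_j'^2)<\infty$ a.s.

For a regular weight $a$, let $V(a)$ be the variable (2), where $N$ is standard normal, the $\zeta^j$ are copies of a pattern representing $a$, and all of these are independent of each other and of the characteristics. The series converges almost surely, because its terms are conditionally independent and centered, with summable variances.

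## 3 Results

### 3.1 Assumptions

An *array* is a sequence of strictly stationary real fields $X^n=(X^n_u)_{u\in\mathbb L}$. We consider two assumptions on the sums (1).

**(P)** $T_n(a)$ converges in law for every regular weight $a$.

**(F)** $T_n(a)$ converges in law for every measurable weight $a$.

**Remarks on the assumptions:**

- By the Cramér–Wold device, (F) means joint convergence of the sums over every asymptotically measurable family, and (P) means the same for partitions. Hence (F) implies (P).
- Propositions 1 and 2 of [1], applied to several copies of a real field of their class $B(\mathbb L)$, assert (F) for that field divided by $\ell(n)^{1/2}$. Their limit is (2) with no jumps, a non-random $G$ with summable Fourier coefficients, and $W$ of law $N(0,G(0))$.
- The level sets of a regime process form a partition, so (P) is the natural assumption for regime switching.

### 3.2 Limit laws of triangular arrays

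Put $x^n_u=X^n_u$ for $u\in D_n$, and $x^n_u=0$ at the other sites of $\mathbb Z^d$.

**Proposition 1.** *Under (P), for all distinct $k_1,k_2,k_3\in\mathbb Z^d$,*
$$\max_u\,|x^n_{u+k_1}\,x^n_{u+k_2}\,x^n_{u+k_3}|\to0\quad\text{in probability.}$$
*Under (F), $\max_u|x^n_u|\to0$ in probability.*

**Theorem 1.**

*(i) If an array satisfies (P), there are characteristics such that $T_n(a)\Rightarrow V(a)$ for every regular weight $a$.*

*(ii) For any characteristics, there is an array such that $T_n(a)\Rightarrow V(a)$ for every regular weight $a$. Its rows can be taken centered, bounded and finitely dependent, with bound and range depending on $n$.*

**Theorem 2.** *If an array satisfies (F), there are a random variable $W$ and a random spectral density $G$ such that, for every measurable weight $a$,*
$$T_n(a)\Rightarrow\bar aW+\Big(\int G\,d\mu_a\Big)^{1/2}N, \tag{3}$$
*where $N$ is standard normal and independent of $(W,G)$. Conversely, every pair $(W,G)$ arises from an array satisfying (F), with rows as in Theorem 1(ii).*

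These theorems describe the possible limits. They do not give a criterion for a particular array to satisfy (P) or (F).

### 3.3 Limit laws of an ergodic sequence

Here $\mathbb L=\mathbb N$ and $X^n_u=\varepsilon_u/\sqrt n$, where $\varepsilon$ is strictly stationary.

**Theorem 3.** *Suppose that $\varepsilon$ is ergodic and that (P) holds. Then $\varepsilon_0$ is centered and square integrable, and there is a continuous even $f\ge0$ with $E\varepsilon_0\varepsilon_k=\frac1{2\pi}\int e^{ik\lambda}f(\lambda)\,d\lambda$. For every regular weight, (3) holds with $G=f$, and*
$$EW=0,\qquad EW^2=f(0).$$

The variance of the limit is therefore $\bar a^2f(0)+\int f\,d\mu_a$. For summable covariances this is the formula of [1]. All the limits are normal as soon as $W$, the limit of the ordinary partial sums, is normal. This last possibility of non-normality cannot be removed.

**Theorem 4.** *There is a stationary sequence $\varepsilon$, mixing in the sense of ergodic theory, centered, orthonormal and with all exponential moments finite, such that $\varepsilon_0$ is not normal and*
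$$T_n(a)\Rightarrow\bar a\,\varepsilon_0+\mu_a(\mathbb T)^{1/2}N$$
*for every measurable weight $a$, with $N$ standard normal and independent of $\varepsilon_0$.*

For instance, the limit over an asymptotically measurable set of density $p$ is $p\,\varepsilon_0+\sqrt{p(1-p)}\,N$.

## 4 Application to heavy-tailed errors

Let $\mathbb L=\mathbb N$, and let $(\tau_u)_{u\in\mathbb Z}$ be independent with $Ee^{it\tau_u}=e^{-|t|^\alpha}$, $0<\alpha<2$.

**Proposition 2.** *Let $X^n_u=n^{-1/\alpha}\sum_kb_k\tau_{u-k}$, with $b\ne0$ finitely supported. Then (F) fails, and (P) holds if and only if at most two of the $b_k$ are non-zero.*

The joint convergence in (P) cannot be replaced by convergence over single sets. Indeed, on $\{0,1\}^3$ the function $|a_1-2a_2+a_3|^\alpha$ is a polynomial of degree two. So for $b=(1,-2,1)$ the sums converge over each asymptotically measurable set, although the jumps occupy three sites.

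The passage from two sites to three also affects the estimator of [1],
$$\widehat\phi_n(x)=\frac{\sum_{u<n}Y_u\,K(|\varphi(\xi_u,Z_u)-x|/h_n)}{\sum_{u<n}K(|\varphi(\xi_u,Z_u)-x|/h_n)},\qquad Y_u=\phi(\varphi(\xi_u,Z_u))+\varepsilon_u .$$
Take $1<\alpha<2$, $\phi=0$, $x=0$, $K=1_{[0,1]}$, $Z_u\in\{0,1\}$ and $\varphi(\xi,z)=\xi+2(1-z)$. Let the $U_u$ be independent, uniform on $[0,1]$ and independent of $\tau$, and put
$$\xi_u=\min(U_u,\dots,U_{u-m+1}),\qquad\varepsilon_u=\tau_u+\dots+\tau_{u-m+1}.$$
Both sequences are $(m-1)$-dependent.

**Proposition 3.** *Let $h_n\to0$, $nh_n\to\infty$ and $E_n=(nh_n)^{1-1/\alpha}\widehat\phi_n(0)$. If $m=2$, then $E_n$ has a non-degenerate stable limit for every deterministic regular $Z$ with $\bar Z>0$. If $m=3$, there is a deterministic regular $Z$, with the two-point frequencies of fair coin tosses, for which the laws of $E_n$ have two distinct non-degenerate stable limit points.*

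## 5 Proof of the propositions and theorems

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\ell^2(\mathbb Z^d)$. Random weights are always independent of the array. By the strong law of large numbers, almost every realization of a finitely dependent pattern is a regular weight represented by that pattern.

### 5.1 Continuity of the limit

**Lemma 1.** *Under (P), $\|x^n\|$ is tight and $X^n_0\to0$ in probability.*

*Proof.* Let $e$ be a field of independent fair signs. By (P) and dominated convergence, $Ee^{itT_n(e)}$ converges to a continuous function of $t$. Hence $T_n(e)$ is tight. The Paley–Zygmund inequality gives $P(|T_n(e)|\ge\|x^n\|/2\mid x^n)\ge3/16$, so $\|x^n\|$ is tight. By stationarity,
$$P(|X^n_0|>\delta)=\frac{E\operatorname{card}\{u:|x^n_u|>\delta\}}{\ell(n)}\le P(\|x^n\|>M)+\frac{M^2}{\delta^2\ell(n)}.\qquad\square$$

Let $\mathcal A$ be a finite set. A *statistic* of $z\in\mathcal A^{\mathbb L}$ is a function of the form $F(z,u)=F_0(z_u,z_{u+k})$. Its average is $\mathrm{Av}_n(F,z)=\ell(n)^{-1}\sum_{u,u+k\in D_n}F(z,u)$.

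**Lemma 2.** *Assume (P). Let $\mathcal F$ be a countable set of statistics and $g:\mathcal A\to\mathbb R$. Suppose that $T_n(g(z))$ converges in law whenever $\mathrm{Av}_n(F,z)$ converges for all $F\in\mathcal F$. Then the limit law depends only on the limits $\pi=(\pi(F))_{F\in\mathcal F}$ of the averages; call it $\Lambda_\pi$.*

*Moreover, let $\pi\in\mathbb R^{\mathcal F}$ and $z^1,z^2,\ldots\in\mathcal A^{\mathbb L}$ satisfy*
$$\lim_j\limsup_n|\mathrm{Av}_n(F,z^j)-\pi(F)|=0,\qquad F\in\mathcal F,$$
*and let $\nu_j$ be a limit point, as $n\to\infty$, of the laws of $T_n(g(z^j))$. Then some $z$ has limiting averages $\pi$, and $\nu_j\to\Lambda_\pi$.*

*Proof.* Start from the $z^j$ and $\nu_j$. Enumerate $\mathcal F=\{F_1,F_2,\dots\}$ and put $\delta_j(F)=1/j+\limsup_n|\mathrm{Av}_n(F,z^j)-\pi(F)|$. Using Lemma 1, choose $n_1<n_2<\cdots$ so that:

(a) $\ell(n_j)\ge j\,\ell(n_{j-1})$, and $|\mathrm{Av}_n(F_p,z^l)-\pi(F_p)|\le\delta_l(F_p)$ for $n\ge n_j$, $p\le j$ and $l\in\{j,j+1\}$;

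(b) $P\big(\sum_{u\in D_{n_{j-1}}}|X_u^{n_j}|>1/j\big)\le1/j$;

(c) the law of $T_{n_j}(g(z^j))$ is within $1/j$ of $\nu_j$ in the Lévy metric.

Let $z=z^j$ on $D_{n_j}\setminus D_{n_{j-1}}$, with $D_{n_0}=\emptyset$. For fixed $F$ and $n_j\le n\le n_{j+1}$,
$$\mathrm{Av}_n(F,z)=\mathrm{Av}_n(F,z^{j+1})+\frac{\ell(n_j)}{\ell(n)}\big[\mathrm{Av}_{n_j}(F,z^j)-\mathrm{Av}_{n_j}(F,z^{j+1})\big]+O\Big(\frac1j+\frac1{n_j}\Big).$$
By (a) this tends to $\pi(F)$. So $T_n(g(z))$ has a limit law, and (b) and (c) show that $\nu_j$ converges to it. If the $z^j$ alternate between two sequences with the same limiting averages, we conclude that their limit laws coincide. This proves both assertions. $\square$

For patterns, $\zeta^j\to\zeta$ will mean that the values lie in a common finite set and that all pair laws converge.

Every pattern is such a limit of finitely dependent ones. To see this, attach to the sites $v\in\mathbb Z^d$ independent uniform labels and independent copies $\zeta^{(v)}$ of $\zeta$. Let $\chi(u)$ be the site with the largest label in $u+[-L,L]^d$, and set
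$$\zeta^{[L]}_u=\zeta^{(\chi(u))}_u,\qquad w_L(k)=P(\chi(0)=\chi(k)).$$
The field $\zeta^{[L]}$ is stationary and $2L$-dependent. The function $w_L$ is finitely supported, and $w_L(k)\to1$ for each $k$, so $\zeta^{[L]}\to\zeta$. The covariance of $\zeta^{[L]}$ is $w_L$ times that of $\zeta$. Taking for $\zeta$ a constant random sign shows that $w_L$ is positive definite.

Assume (P), and apply Lemma 2 with $\mathcal A\subset\mathbb R$, $g$ the identity, and all indicator statistics. Every pattern $\zeta$ then represents some regular weight. The limit law $\Lambda(\zeta)$ for that weight depends only on the pair laws of $\zeta$, and
$$\zeta^j\to\zeta\quad\text{implies}\quad\Lambda(\zeta^j)\to\Lambda(\zeta). \tag{4}$$
Put $\Phi(\zeta)=\int e^{iy}\Lambda(\zeta)(dy)$, so that $t\mapsto\Phi(t\zeta)$ is the characteristic function of $\Lambda(\zeta)$. Dominated convergence gives
$$Ee^{iT_n(\zeta)}\to\Phi(\zeta)\quad\text{if $\zeta$ is finitely dependent.} \tag{5}$$
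We denote by $\zeta\ominus\zeta'$ the difference of independent copies of $\zeta$ and $\zeta'$.

### 5.2 Proof of Proposition 1

For $\rho\in\{0,1\}$, let $(e^v_1,e^v_2,e^v_3)$, $v\in\mathbb Z^d$, be independent vectors of signs with probabilities $(1+\rho e_1e_2e_3)/8$. Any two coordinates of such a vector are independent fair signs. Put
$$\zeta^\rho_u=e_1^{u-k_1}+e_2^{u-k_2}+e_3^{u-k_3}.$$
Since the $k_r$ are distinct, $(\zeta^\rho_u,\zeta^\rho_{u+k})$ involves at most two coordinates of each vector. So the pair laws do not depend on $\rho$.

Fix $t>0$, and set $C_v=\prod_{r=1}^3\cos(tx^n_{v+k_r})$ and $S_v=\prod_{r=1}^3\sin(tx^n_{v+k_r})$. Then
$$E\big[e^{itT_n(\zeta^\rho)}\mid x^n\big]=\prod_v(C_v-i\rho S_v),\qquad E\big[e^{itT_n(\zeta^\rho\ominus\zeta^\rho)}\mid x^n\big]=\prod_v(C_v^2+\rho S_v^2).$$
By (5),
$$E\Big[\prod_v(C_v^2+S_v^2)-\prod_vC_v^2\Big]\to0. \tag{6}$$
The integrand is at least $\prod_vC_v^2\cdot\sum_vS_v^2$. For $|y|\le1$ we have $\cos^2y\ge e^{-2y^2}$ and $|\sin y|\ge|y|/2$. Hence, on the event $\{t\|x^n\|\le1\}$, the integrand is at least
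$$e^{-6}(t/2)^6\sum_v\big(x^n_{v+k_1}x^n_{v+k_2}x^n_{v+k_3}\big)^2.$$
By Lemma 1, this event has probability close to 1, uniformly in $n$, when $t$ is small. The first assertion follows.

Under (F), take $k_1=k_2=k_3=0$. Then $\zeta^\rho\ominus\zeta^\rho$ is a fixed linear combination of the indicators of six sets, namely the sets on which the six signs equal $+1$. These sets almost surely form an asymptotically measurable family, whose limits in Definition 1 do not depend on $\rho$. Lemma 2, with $\mathcal A=\{0,1\}^6$ and the statistics $z^p_uz^q_{u+k}$, gives (6) again. Therefore $\sum_v(x^n_v)^6\to0$ in probability. $\square$

### 5.3 Proof of Theorem 1(i)

**Step 1: extraction of the drift and the jumps.** For a finitely supported $x$, list the sites as $s_1,s_2,\dots$ with $|x_{s_1}|\ge|x_{s_2}|\ge\cdots$, breaking ties by a fixed rule. Put
$$\theta(x)=\Big(\sum_ux_u,\ \ \big(\sum_ux_ux_{u+k}\big)_k,\ \ (x_{s_j})_j,\ \ (s_l-s_j)_{j,l}\Big).$$
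The differences are regarded as points of the one-point compactification $\mathbb Z^d\cup\{\infty\}$. By Lemma 1 and the convergence of $T_n(1)$, the sequence $\theta(x^n)$ is tight for the product topology.

Pass to a subsequence that converges in law. By Skorokhod's representation and transfer theorems [15], we may keep the law of each $x^n$ and assume that almost surely
$$\theta(x^n)\to\big(W,\ (r(k))_k,\ (y_j)_j,\ (\Delta_{jl})_{j,l}\big).$$
For the rest of this proof, $n$ runs along this subsequence. The numbers $y_j^2$ are non-increasing with sum at most $r(0)$, so $jy_j^2\to0$.

Among the indices with $y_j\ne0$, the relation $\Delta_{jl}\ne\infty$ is an equivalence relation. By Proposition 1, almost surely no class has three elements. List the classes in the order of their smallest elements. A class $\{j<l\}$ defines the jump $(y_j,y_l,\Delta_{jl})$, and a class $\{j\}$ defines the jump $(y_j,0,0)$. Complete the list by zeros if it is finite. This gives the $(\beta_j,\beta'_j,\kappa_j)$. Also put
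$$\gamma(k)=r(k)-\sum_{j,l:\ \Delta_{jl}=k}y_jy_l .$$
The series converges absolutely by the Cauchy–Schwarz inequality, and $\gamma$ is even.

For a pattern $\zeta$, write $\eta=\zeta-\bar\zeta$ and define
$$\Pi(\zeta)=\prod_jE_\zeta\exp\big(i\beta_j\eta_0+i\beta'_j\eta_{\kappa_j}\big),$$
where $E_\zeta$ integrates over $\zeta$ only. The $j$th factor differs from 1 by at most $\operatorname{Var}(\zeta_0)(\beta_j^2+\beta_j'^2)$. Consequently
$$|\Pi(\zeta)-1|\le\operatorname{Var}(\zeta_0)\,r(0),\qquad\text{and}\qquad\Pi(\zeta^j)\to\Pi(\zeta)\ \text{ if }\ \zeta^j\to\zeta. \tag{7}$$

**Step 2: finitely dependent patterns.**

**Lemma 3.** *Almost surely, for every finitely dependent pattern $\zeta$ with covariance $c$, the number $q(\zeta)=\sum_kc(k)\gamma(k)$ is non-negative and*
$$E\big[e^{iT_n(\zeta)}\mid x^n\big]\to\Psi(\zeta):=e^{i\bar\zeta W-q(\zeta)/2}\,\Pi(\zeta).$$

*Proof.* Fix the sequence $(x^n)$, so that all expectations are over $\zeta$. Let $L$ be the range of dependence; constants may depend on $\zeta$. For finitely supported $y$ we have $\operatorname{Var}\langle y,\eta\rangle\le C\|y\|^2$ and
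$$\big|Ee^{i\langle y,\eta\rangle}-e^{-\operatorname{Var}\langle y,\eta\rangle/2}\big|\le C\sum_u|y_u|^3. \tag{8}$$

We recall the proof of (8), which is Tikhomirov's argument [16]. Let $S=\langle y,\eta\rangle$ and $g(t)=Ee^{itS}$. Let $S_u$ and $S'_u$ be the parts of $S$ coming from the sites within distance $L$ and $2L$ of $u$, and let $m_u=\sum_{|v-u|_\infty\le2L}|y_v|$. For $0\le t\le1$,
$$\begin{aligned}E\eta_ue^{itS}&=E\,\eta_u(e^{itS_u}-1)e^{it(S-S_u)}\\&=it\,E[\eta_uS_u]\,Ee^{it(S-S'_u)}+O(m_u^2)=it\,E[\eta_uS]\,g(t)+O(m_u^2).\end{aligned}$$
Hence $g'(t)=-t\operatorname{Var}(S)g(t)+O(\sum_u|y_u|^3)$, and integration gives (8).

Now fix $J$ and write $x^n=x'+x''+x'''$. Here $x'$ is the restriction to $s_1,\dots,s_J$, $x''$ is the restriction to the other sites within distance $L$ of these, and $x'''$ is the rest. We let $n\to\infty$ and then $J\to\infty$.

- We have $\limsup_n\|x''\|^2\le(2L+1)^dJy_J^2\to0$. So $\langle x'',\eta\rangle$ is negligible in $L^2$.
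- Sites belonging to different classes move apart. So the characteristic function of $\langle x',\eta\rangle$ at 1 tends to $\Pi(\zeta)$, and its variance tends to $\sum_kc(k)(r(k)-\gamma(k))$.
- The variables $\langle x',\eta\rangle$ and $\langle x''',\eta\rangle$ are independent, and $\operatorname{Var}\langle x^n,\eta\rangle\to\sum_kc(k)r(k)$. So $\operatorname{Var}\langle x''',\eta\rangle$ tends to $q(\zeta)$, which is therefore non-negative.
- We have $\limsup_n\sum_u|x'''_u|^3\le|y_J|\,r(0)\to0$. So (8) applies to $x'''$.

Since $T_n(\zeta)=\bar\zeta\sum_ux^n_u+\langle x^n,\eta\rangle$, the lemma follows. $\square$

**Step 3: convergence of the conditional variance.** Assumption (P) only concerns averages over the array. The next lemma converts it into convergence in probability.

**Lemma 4.** *If the $\zeta^j$ are finitely dependent and $\zeta^j\to\zeta$, then $q(\zeta^j)$ converges in probability to a finite limit that depends only on $\zeta$.*

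*Proof.* By Lemma 3 and (5),
$$E\Psi(t\zeta^j)=\Phi(t\zeta^j),\qquad E\big[\Psi(t\zeta^j)\overline{\Psi(t\zeta^l)}\big]=\Phi\big(t(\zeta^j\ominus\zeta^l)\big).$$
By (4), the second expression tends to $\Phi(t(\zeta\ominus\zeta))$ as $j,l\to\infty$. Thus $\Psi(t\zeta^j)$ is a Cauchy sequence in $L^2$, for every $t$.

On the event $\Omega_t=\{t^2r(0)\sup_j\operatorname{Var}\zeta^j_0\le1/2\}$, (7) shows that $|\Pi(t\zeta^j)|$ converges to a limit that is at least $1/2$. Therefore
$$e^{-t^2q(\zeta^j)/2}=|\Psi(t\zeta^j)|\,/\,|\Pi(t\zeta^j)|$$
converges in probability on $\Omega_t$. Since $P(\Omega_t)\to1$ as $t\to0$, the sequence $q(\zeta^j)$ converges in probability in $[0,\infty]$.

Next, $Ee^{-t^2q(\zeta^j)/2}\ge|\Phi(t\zeta^j)|$. The right side tends to 1 as $t\to0$, uniformly in $j$, because the laws $\Lambda(\zeta^j)$ converge. So the limit is finite. Interleaving two approximating sequences shows that it depends only on $\zeta$. $\square$

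**Step 4: construction of $G$.** Applying $q\ge0$ to finite moving averages of independent signs shows that $\gamma$ is positive definite. So is $w_L\gamma$, and hence
$$G_L(\lambda):=\sum_kw_L(k)\gamma(k)\cos\langle k,\lambda\rangle\ge0,\qquad q(\zeta^{[L]})=\int G_L\,d\mu_\zeta .$$

Given a probability measure $\mu$ on $\mathbb T^d$, define a pattern $\zeta^\mu$ as follows. Draw $\lambda$ from $\mu$ and an independent uniform phase $\omega$. Then draw conditionally independent signs with means $\cos(\langle\lambda,u\rangle+\omega)$. This pattern is centered, and its covariance at $k\ne0$ is $\frac12\int\cos\langle k,\lambda\rangle\,d\mu$. Therefore
$$q\big((\zeta^\mu)^{[L]}\big)=\tfrac12\int G_L\,d\mu+\tfrac12\gamma(0).$$
By Lemma 4, $Q(\mu)=\lim_L\int G_L\,d\mu$ exists in probability. By homogeneity it exists for all finite measures. It is non-negative and additive in $\mu$.

The map $Q$ is also continuous. Let $\mu_j\to\mu$ be probability measures. Choose $L_j\ge j$ so that $\int G_{L_j}d\mu_j-Q(\mu_j)\to0$ in probability. The pair laws of a centered field of signs are determined by its covariances, so $(\zeta^{\mu_j})^{[L_j]}\to\zeta^\mu$. Lemma 4 then gives $Q(\mu_j)\to Q(\mu)$ in probability.

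In particular $\lambda\mapsto Q(\delta_\lambda)$ is continuous in probability, so it has a jointly measurable version $G\ge0$. Let $\lambda_1,\lambda_2,\dots$ be a sample from $\mu$, independent of everything else. Its empirical measures converge almost surely to $\mu$. By additivity and continuity of $Q$,
$$\frac1M\sum_{j\le M}G(\lambda_j)\to Q(\mu)\quad\text{in probability.}$$
By the strong law applied conditionally on $G$, the same averages tend to $\int G\,d\mu\in[0,\infty]$. Hence $Q(\mu)=\int G\,d\mu$ a.s., and $G$ is a random spectral density.

**Step 5: conclusion.** Let $\zeta$ represent a regular weight $a$. By (4), (7) and Step 4,
$$\Phi(t\zeta)=\lim_LE\Psi(t\zeta^{[L]})=E\Big[\exp\Big(it\bar aW-\frac{t^2}2\int G\,d\mu_a\Big)\Pi(t\zeta)\Big]=Ee^{itV(a)}.$$
The left side is the characteristic function of the limit of $T_n(a)$ along the whole sequence. $\square$

### 5.4 Proof of Theorem 1(ii) and Theorem 2

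Identify $D_n$ with the group $(\mathbb Z/M\mathbb Z)^d$, where $M=n$ or $2n+1$, and write $\ell=\ell(n)$. Let $\mathcal T_n\subset\mathbb T^d$ be the set of its non-zero frequencies. Given the characteristics, let $g$ be a centered Gaussian field on this group with
$$Eg_ug_v=\ell^{-2}\sum_{\lambda\in\mathcal T_n}G(\lambda)\cos\langle\lambda,u-v\rangle .$$
Let $U_1,U_2,\dots$ be uniform points of the group, independent of each other and of the rest. Put
$$X^n_u=\frac W\ell+g_u+\sum_{j\le n}\Big[\beta_j\Big(1_{\{u=U_j\}}-\frac1\ell\Big)+\beta'_j\Big(1_{\{u=U_j+\kappa_j\}}-\frac1\ell\Big)\Big].$$
The periodic extension of this field is stationary. With $\bar a_n$ the mean of $a$ over $D_n$,
$$T_n(a)=\bar a_nW+\sum_ua_ug_u+\sum_{j\le n}\big[\beta_j(a_{U_j}-\bar a_n)+\beta'_j(a_{U_j+\kappa_j}-\bar a_n)\big].$$

The second term is conditionally normal with variance $\int G\,d\mu_n$, where
$$\mu_n=\ell^{-2}\sum_{\lambda\in\mathcal T_n}\Big|\sum_{u\in D_n}a_ue^{i\langle\lambda,u\rangle}\Big|^2\delta_\lambda .$$
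The Fourier coefficients of $\mu_n$ are the cyclic empirical covariances of $a$. So, for every measurable weight, $\mu_n\to\mu_a$ and $\int G\,d\mu_n\to\int G\,d\mu_a$ in probability.

If $a$ is regular, each term of the last sum converges conditionally in law to the corresponding term of (2). The terms with $j>J$ have total conditional variance at most $C\sum_{j>J}(\beta_j^2+\beta_j'^2)$. Thus $T_n(a)\Rightarrow V(a)$. If there are no jumps, (3) holds for every measurable weight.

To obtain rows with the stated properties, make three modifications. First truncate $X^n$ at a high level. Then, with probability $1/n$, replace the whole row by a constant chosen to make the mean zero. Finally apply the construction $[L]$ of Section 5.1, which makes sense for any stationary field, with $L$ large. The levels can be chosen so that each step changes the law on $D_n$ by at most $1/n$ in total variation. This proves Theorem 1(ii) and the converse in Theorem 2.

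Now assume (F). By Proposition 1 all the $y_j$ in Step 1 vanish, so (3) holds for regular weights. Let $a=\sum_pt_p1_{A^p}$ be a measurable weight. Write $a=g(z)$, with $z_u=(1_{A^p}(u))_p\in\{0,1\}^m$ and $g$ linear. Let $\omega$ be a stationary limit point in law of the random translates of $z$. Apply Lemma 2 to the statistics $z^p_uz^q_{u+k}$ and to typical realizations of the fields $\omega^{[L]}$. It shows that the limit law of $T_n(a)$ is
$$\lim_L\Lambda(g(\omega)^{[L]})=\Lambda(g(\omega)).$$
The pattern $g(\omega)$ has mean $\bar a$ and spectral measure $\mu_a$, so (3) holds for $a$. $\square$

### 5.5 Proof of Theorem 3

By Lemma 1, $n^{-1}\sum_{u<n}\varepsilon_u^2$ is tight. The ergodic theorem then gives $E\varepsilon_0^2<\infty$, and tightness of $T_n(1)$ gives $E\varepsilon_0=0$. Also $\max_{u<n}|\varepsilon_u|/\sqrt n\to0$ in probability.

In Section 5.3 there are therefore no jumps, and $\gamma(k)=r(k)=E\varepsilon_0\varepsilon_k$. The functions $G_L$ are non-random and even. So $G$ can be taken to be a non-random even function $f$, which is continuous. Applying $\int G_L\,d\mu\to\int f\,d\mu$ to the measures $d\lambda$ and $(1+\cos k\lambda)\,d\lambda$ shows that $f$ has Fourier coefficients $\gamma(k)$.

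By Fejér's theorem, $ET_n(1)^2\to f(0)$. Since $T_n(1)\Rightarrow W$, we get $EW=0$ and $EW^2\le f(0)$. It remains to prove the opposite inequality.

For an even integer $p\ge2$, let $z^p_0=0$ and $z^p_u=(-1)^{\lfloor p\log_2u\rfloor}$ for $u\ge1$. This sequence changes sign $O(p\log n)$ times before $n$, and $\limsup_n|n^{-1}\sum_{u<n}z_u^p|=O(1/p)$. As $p\to\infty$, it satisfies the hypothesis of Lemma 2, with the pair laws of a constant random sign. That pattern has mean 0 and spectral measure $\delta_0$, so its limit law is $N(0,f(0))$.

When $n$ is a power of 2,
$$T_n(z^p)=\sum_{j\ge1}(-1)^jB_{n,j},\qquad B_{n,j}=n^{-1/2}\sum_{2^{-j/p}\le u/n<2^{-(j-1)/p}}\varepsilon_u .$$
Along a subsequence, $(B_{n,j})_j$ converges in law to some $(B_j)_j$. By stationarity, $B_j+\dots+B_l$ has the law of $(2^{-(j-1)/p}-2^{-l/p})^{1/2}\,W$ for all $j\le l$. It follows that the $B_j$ are orthogonal and that $\sum_jEB_j^2=EW^2$.

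Moreover $E(\sum_{j>J}(-1)^jB_{n,j})^2\le2^{-J/p}\max f$. Hence the law $\nu_p$ of $\sum_j(-1)^jB_j$ is a limit point of the laws of $T_n(z^p)$, and its second moment is $EW^2$. By Lemma 2, $\nu_p\to N(0,f(0))$. Fatou's lemma gives $f(0)\le EW^2$. $\square$

### 5.6 Proof of Theorem 4

Let $h=1_{[0,1/2)}-1_{[1/2,1)}$. For $g\in L^2(\mathbb R)$, put
$$\widetilde g(s,b)=s^{-1/2}\int g(t)\,h\Big(\frac{t-b}s\Big)dt,\qquad s>0,\ b\in\mathbb R .$$
Let $\mathfrak m=c^{-1}s^{-2}\,ds\,db$, where $c=\int_0^\infty|\widehat h(\lambda)|^2\lambda^{-1}d\lambda\in(0,\infty)$. Plancherel's theorem in $b$ gives Calderón's identity $\int\widetilde g^{\,2}d\mathfrak m=\int g^2$.

Let $I(g)$ be the integral of $\widetilde g$ against a compensated Poisson measure with intensity $\mathfrak m$. Then $I$ is a linear isometry with centered values, and
$$Ee^{iI(g)}=\exp\int\psi(\widetilde g)\,d\mathfrak m,\qquad\psi(y)=e^{iy}-1-iy .$$
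We shall use the identity
$$\psi(y+y')=\psi(y)+\psi(y')+(e^{iy}-1)(e^{iy'}-1). \tag{9}$$

Set $\varepsilon_u=I(1_{[u,u+1)})$. These variables are orthonormal. They form a stationary sequence, because $\mathfrak m$ is invariant under translations in $b$. They have all exponential moments, because $|\widetilde g|\le\|g\|_{L^2}$. They are not normal, because the fourth cumulant of $I(g)$ is $\int\widetilde g^{\,4}d\mathfrak m>0$.

Translates in $b$ of a function of $L^2(\mathfrak m)$ tend weakly to zero. By (9), the joint characteristic function of $I(g)$ and $I(g'(\cdot-k))$ therefore factorizes in the limit $k\to\infty$, for all $g,g'$. So $\varepsilon$ is mixing.

The measure $\mathfrak m$ is also invariant under $(s,b)\mapsto(ns,nb)$. Hence $T_n(a)$ has the law of $I(\bar a1_{[0,1)}+v_n)$, where
$$v_n(t)=(a_{\lfloor nt\rfloor}-\bar a)1_{[0,1)}(t).$$
The $v_n$ are uniformly bounded, $\int v_n^2\to\mu_a(\mathbb T)$, and $\delta_n=\sup_t|\int_0^tv_n|\to0$. Thus
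$$|\widetilde v_n(s,b)|\le\min\big(\|v_n\|_\infty s^{1/2},\ 4\delta_ns^{-1/2}\big)\le2\big(\|v_n\|_\infty\delta_n\big)^{1/2}\to0 .$$
It follows that $\int\psi(t\widetilde v_n)\,d\mathfrak m\to-t^2\mu_a(\mathbb T)/2$.

The functions $e^{it\widetilde v_n}-1$ are bounded in $L^2(\mathfrak m)$ and tend to zero uniformly, hence weakly. So the integral of the product term in (9) vanishes in the limit, and
$$Ee^{itT_n(a)}\to Ee^{it\bar a\varepsilon_0}\;e^{-t^2\mu_a(\mathbb T)/2}.\qquad\square$$

### 5.7 Proof of Propositions 2 and 3

In Proposition 2, $Ee^{itT_n(a)}=e^{-|t|^\alpha\sigma_n}$ with
$$\sigma_n=n^{-1}\sum_v\Big|\sum_kb_ka_{v+k}1_{\{v+k\in D_n\}}\Big|^\alpha .$$
If at most two of the $b_k$ are non-zero, $\sigma_n$ converges for every regular weight.

For the negative assertions, note that with probability bounded away from zero some $v\in[n/3,2n/3]$ has $|\tau_v|>n^{1/\alpha}$. For fixed $\delta>0$ and $L$, the probability that two of $|\tau_0|,\dots,|\tau_n|$ with indices within distance $L$ both exceed $\delta n^{1/\alpha}$ is $O(1/n)$. So, with probability bounded away from zero, some $v$ satisfies $|x^n_{v+k}|\ge|b_k|/2$ for all $k$ with $b_k\neq0$. By Proposition 1 this excludes (F). It also excludes (P) when three of the $b_k$ are non-zero. $\square$

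In Proposition 3, put $\omega_u=Z_u1_{\{\xi_u\le h_n\}}1_{\{u\in D_n\}}$. For large $n$, $\widehat\phi_n(0)=\sum\omega_u\varepsilon_u/\sum\omega_u$. Chebyshev's inequality gives $\sum\omega_u/(nh_n)\to m\bar Z$ in probability. Given $\xi$, the numerator has the law of $\Sigma_n^{1/\alpha}\tau_0$, where
$$\Sigma_n=\sum_v(\omega_v+\dots+\omega_{v+m-1})^\alpha .$$

Call $v$ a *visit* if $U_v\le h_n$. The expected number of visits in $D_n$ within distance $2m$ of another visit is $O(nh_n^2)$. Apart from boundary terms, each remaining visit contributes $H_m(Z_v,\dots,Z_{v+m-1})$ to $\Sigma_n$, where
$$\begin{aligned}H_2(z)&=z_1+(z_1+z_2)^\alpha+z_2,\\H_3(z)&=z_1+(z_1+z_2)^\alpha+(z_1+z_2+z_3)^\alpha+(z_2+z_3)^\alpha+z_3 .\end{aligned}$$
By Chebyshev's inequality again,
$$\frac{\Sigma_n}{nh_n}-\overline H_n\to0\ \text{ in probability},\qquad\overline H_n=\frac1n\sum_{v<n}H_m(Z_v,\dots,Z_{v+m-1}).$$
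So along any subsequence on which $\overline H_n\to H$, we have $E_n\Rightarrow H^{1/\alpha}\tau_0/(m\bar Z)$, with $H\ge\bar Z>0$. For $m=2$, regularity of $Z$ makes $\overline H_n$ converge.

For $m=3$, the function $H_3$ on $\{0,1\}^3$ is a polynomial of degree two plus
$$(3^\alpha-3\cdot2^\alpha+3)\,z_1z_2z_3 .$$
This coefficient is a third difference of $t^\alpha$, and it is negative for $1<\alpha<2$.

Take a typical sequence of fair bits, and a typical concatenation of independent uniform words from $\{000,011,101,110\}$. They have the same two-point frequencies, but the word $111$ has frequency $1/8$ in the first and $1/12$ in the second. Glue them alternately as in the proof of Lemma 2, using condition (a) only. The resulting $Z$ is regular with $\bar Z=1/2$, and $\overline H_{n_j}$ has different limits along even and odd $j$. $\square$
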